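\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,bbm}
\usepackage{braket}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{palatino}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand*{\cN}{\mathcal{N}}
\newcommand*{\cM}{\mathcal{M}}
\newcommand*{\cR}{\mathcal{R}}
\newcommand*{\cK}{\mathcal{K}}
\newcommand*{\cB}{\mathcal{B}}
\newcommand*{\cL}{\mathcal{L}}
\newcommand*{\bC}{\mathbb{C}}
\newcommand*{\bE}{\mathbb{E}}
\newcommand*{\eye}{{\mathbbm{1}}}
\newcommand{\ketbra}[1]{\ket{#1}\!\bra{#1}}
\DeclareMathOperator{\tr}{Tr}
\newcommand*{\renyi}{R\'{e}nyi }

\begin{document}

\title{The worst-case copy cost of remainder terms\\ beyond the fidelity}
\author{Claude}
\date{Autonomous unpublished manuscript}
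\maketitle

\begin{abstract}
The loss of relative entropy under a completely positive and trace preserving (cptp) map $\cN$ is known
to dominate the sandwiched \renyi divergence of every order $\alpha \leqslant 1$ between the input $\rho$
and a non-linear reconstruction of it. We ask how many copies of $\cN(\rho)$ a cptp map independent of
$\rho$ needs to meet the same bound up to an additive error $\varepsilon$. One copy is known to suffice for
$\alpha \leqslant 1/2$. For every fixed $\alpha \in (1/2,1)$, we show that the worst case over reference
states and maps with $d$-dimensional output is $\Theta(d^2/\varepsilon)$ copies, the cost of full
tomography, provided that $d$ is large and $e^{-d} \leqslant \varepsilon \leqslant \varepsilon_0(\alpha)$.
For $\alpha = 1$, the same holds up to a factor $\log(1/\varepsilon)$, even if the loss is multiplied by an
arbitrary fixed constant. For each $\alpha \in (1/2,1]$, there is a finite dimensional example in which no
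number of copies attains $\varepsilon = 0$.
\end{abstract}

\section{Introduction}

All Hilbert spaces below are finite dimensional and logarithms are natural. Let $\rho$ be a density matrix
and $\sigma$ a nonnegative matrix. Their relative entropy is
$S(\rho\|\sigma) \equiv \tr \rho(\log\rho - \log\sigma)$ when
$\text{supp}(\rho) \subseteq \text{supp}(\sigma)$ and is infinite otherwise. In the first case, a cptp map
$\cN$ leaves the nonnegative remainder
\begin{equation}
\Delta(\rho,\sigma,\cN) \equiv S(\rho\|\sigma) - S[\cN(\rho)\|\cN(\sigma)].
\end{equation}
The sandwiched \renyi divergence \cite{lennert,wwy} is
\begin{equation}
S_\alpha(\rho\|\sigma) \equiv \frac{\log Q_\alpha(\rho\|\sigma)}{\alpha-1}, \qquad
Q_\alpha(\rho\|\sigma) \equiv \tr \big( \rho^{\frac12} \sigma^{\frac{1-\alpha}{\alpha}} \rho^{\frac12} \big)^\alpha,
\end{equation}
with $S_1 \equiv S$. It is nondecreasing in $\alpha$, and $S_{1/2}$ is $-2$ times the logarithm of the
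fidelity $\|\sqrt\rho\sqrt\sigma\|_1$.

Ruskai's equality condition \cite{ruskai} suggests reconstructing $\rho$ from $\omega = \cN(\rho)$ by the
non-linear map
\begin{equation}
\label{ruskai}
\widetilde{\cR}(\omega) \equiv \exp\big\{ \log\sigma + \cN^\dag[\log\omega - \log\cN(\sigma)] \big\}.
\end{equation}
The reconstruction has trace at most one. This was proved by Datta and Wilde \cite{datta-wilde} for strictly
positive matrices and by Sharma \cite{sharma}, with a suitable extension of \eqref{ruskai}, for nonnegative
ones. As observed in Ref.~\cite{sharma} (see also Ref.~\cite{carlen-lieb}), one obtains the nonnegative
lower bounds
\begin{equation}
\label{family}
\Delta(\rho,\sigma,\cN) \geqslant S_\alpha\big\{ \rho \,\big\|\, \widetilde{\cR}[\cN(\rho)] \big\},
\qquad \alpha \in (0,1].
\end{equation}
Sharma also remarks that the best bound need not come from a cptp map, although a physical interpretation
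calls for one. Our subject is how far \eqref{family} can be improved in this direction.

Much is known about cptp maps acting on one copy of $\cN(\rho)$. Classically, Bayes' rule can replace
$\widetilde{\cR}$ even for $\alpha = 1$ \cite{li-winter}. In the quantum case, following
Refs.~\cite{fawzi-renner,wilde}, Junge et al.\ \cite{junge} found a cptp map depending only on $\sigma$ and
$\cN$ that can replace $\widetilde{\cR}$ for $\alpha = 1/2$, and hence for $\alpha \leqslant 1/2$.
There are stronger bounds in terms of the measured relative entropy \cite{sth,sbt} and, for the conditional
mutual information, in terms of Keyl's rate function \cite{rubboli}. Fawzi and Fawzi \cite{fawzi-fawzi}
showed numerically that the relative entropy itself cannot be used in the bound for the conditional mutual
information. Other non-linear recovery maps are studied in Ref.~\cite{junge-laracuente}.

A physical device can, however, act non-linearly on $\cN(\rho)$ if it is given several copies.
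Extra copies are used to adapt a Petz map in Ref.~\cite{lautenbacher}, and optimal copy counts are known for
tomography (see Ref.~\cite{pstw}) and for cloning and transposing mixed states \cite{fanizza}. The lower
bounds for those tasks do not settle our question, because our device has no prescribed output: any state
whose divergence from $\rho$ is not much larger than $\Delta$ will do.

We prove the following.
\begin{itemize}
\item For every fixed $\alpha \in (1/2,1]$ and all large $d$, there are $\sigma$ and $\cN$, with output
dimension at most $d$, for which a cptp map independent of $\rho$ needs $\Omega(d^2/\varepsilon)$ copies to
meet \eqref{family} up to an additive error $\varepsilon \in [e^{-d},\varepsilon_0]$, and cannot meet it
exactly with any number of copies. Here $\varepsilon_0 > 0$ does not depend on $d$. The map $\cN$ only dephases
a subsystem of constant size. For $\alpha = 1$, this remains true if $\Delta$ is multiplied by any fixed constant.
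\item For all $\sigma$ and $\cN$ with output dimension at most $d$, $O(d^2/\varepsilon)$ copies suffice for
fixed $\alpha < 1$, and $O[(d^2/\varepsilon)\log(1/\varepsilon)]$ copies suffice for $\alpha = 1$, where
$0 < \varepsilon \leqslant 1/2$.
\end{itemize}

It will be convenient to use an unnormalized divergence. For nonnegative $X,Y$ and $\alpha \in (1/2,1)$, let
\begin{equation}
H_\alpha(X\|Y) \equiv \frac{\alpha \tr X + (1-\alpha)\tr Y - Q_\alpha(X\|Y)}{1-\alpha},
\end{equation}
and let $H_1(X\|Y) \equiv S(X\|Y) + \tr Y - \tr X$. The standard properties of $Q_\alpha$ and $S$
\cite{lennert,frank-lieb} give the following for $\alpha \in (1/2,1]$.
\begin{itemize}
\item[(H1)] $H_\alpha$ is jointly convex, jointly lower semicontinuous, homogeneous of degree one, additive
over direct sums, and nonincreasing under cptp maps.
\item[(H2)] $H_\alpha(X\|Y) \geqslant H_\alpha(\tr X\|\tr Y) \geqslant 0$, and $H_\alpha(X\|Y) = 0$ if and only
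if $X = Y$. For fixed $\tr X$, the middle term tends to infinity with $\tr Y$.
\item[(H3)] $H_\alpha \leqslant S_\alpha$ on density matrices, since $1 - Q_\alpha \leqslant -\log Q_\alpha$.
\end{itemize}
We also use Schur--Weyl duality and these facts about the irreducible representation $[\lambda]$ of the
symmetric group with a Young diagram $\lambda$ of $n$ boxes. It is self-dual, and tensoring it with the sign
representation transposes $\lambda$. It occurs in $(\bC^s)^{\otimes n}$ if and only if $\lambda$ has at most
$s$ rows. Restriction removes a box and induction adds one. The sum of all transpositions acts on $[\lambda]$
as the sum of the contents (column index minus row index) of the boxes.

\section{Main result}

We first define the cost and state the two bounds on it. The lower bound is then proved using the lemmata
of Appendix~\ref{lemmata}. The proof of the upper bound is in Appendix~\ref{upper-proof}.

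\begin{definition}
For a cptp map $\cN$, a nonzero nonnegative $\sigma$, $\alpha \in (0,1]$, $C \geqslant 1$, and
$\varepsilon \geqslant 0$, let $k_{\alpha,C}(\sigma,\cN,\varepsilon)$ be the least $k \geqslant 1$ for which
there is a cptp map $\cR$ such that
\begin{equation}
\label{task}
S_\alpha\big\{ \rho \,\big\|\, \cR[\cN(\rho)^{\otimes k}] \big\} \leqslant C \Delta(\rho,\sigma,\cN) + \varepsilon
\end{equation}
for all density matrices $\rho$ with $\text{supp}(\rho) \subseteq \text{supp}(\sigma)$. It is infinite if there
is no such $k$.
\end{definition}

Let $\cM(X) \equiv \sum_{x=0}^{D-1} \ketbra{x} X \ketbra{x}$ be the complete dephasing on $\bC^D$.

\begin{theorem}[Lower bound]
\label{lower}
Suppose that either $\alpha \in (1/2,1)$ and $C = 1$, or $\alpha = 1$ and $C \geqslant 1$. There are an integer
$D$, a strictly positive density matrix $\tau$ on $\bC^D$, and constants $b,c,d_0,\varepsilon_0 > 0$, all
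depending only on $\alpha$ and $C$, such that the following holds. For $d \geqslant d_0$, put
$d' = \lfloor d/D \rfloor$,
\begin{equation}
\label{pair}
\cN = \mathrm{id}_{d'} \otimes \cM, \qquad \sigma = \frac{\eye_{d'}}{d'} \otimes \tau.
\end{equation}
Then $k_{\alpha,C}(\sigma,\cN,0) = \infty$, and for $0 < \varepsilon \leqslant \varepsilon_0$,
\begin{equation}
\label{lower-eq}
k_{\alpha,C}(\sigma,\cN,\varepsilon) \geqslant c \, d^2 \, \varepsilon^{-1+b/d}.
\end{equation}
For $\alpha = 1$, one can take $D = 2$.
\end{theorem}

\begin{theorem}[Upper bound]
\label{upper}
Let $\cN$ be a cptp map with output dimension at most $d$, let $\sigma$ be nonzero and nonnegative, and let
$k \geqslant 1$ and $\delta = d^2/k$. For each $\alpha \in (1/2,1]$, there is a cptp map $\cR$ satisfying
\eqref{task} with $C = 1$ and
\begin{equation}
\varepsilon =
\begin{cases}
3\alpha\delta/(1-\alpha) & \text{if } \alpha < 1, \\
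\delta\,[2 + \log(1+1/\delta)] & \text{if } \alpha = 1.
\end{cases}
\end{equation}
\end{theorem}

The idea of the lower bound is to hide a small example in a random basis of the first factor in \eqref{pair},
which we call the idle system. With too few copies, $\cR$ can do little more than pass on the idle system of
one of them and prepare a state of $\bC^D$ next to it. The small example is chosen to defeat all such outputs.

If $\tau$ has constant diagonal, then for a pair of the form \eqref{pair}, whatever the dimension of the idle
system,
\begin{equation}
\label{delta}
\Delta(\rho,\sigma,\cN) = S[\cN(\rho)] - S(\rho) - \tr \rho\,[\eye \otimes \log(D\tau)],
\end{equation}
where $S(\cdot)$ is the von Neumann entropy. This expression is affine on mixtures of states whose idle
marginals have orthogonal supports. It vanishes on products of an idle state with $\tau$, and it is unchanged
by isometries on the idle system or by appending an independent state to that system.

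\begin{definition}
\label{obstruction}
Let $\tau$ be a strictly positive density matrix on $\bC^D$ with constant diagonal. Let $\rho_0$ be a density
matrix on $\bC^m \otimes \bC^D$ such that each $\omega_x \equiv D (\eye \otimes \bra{x}) \rho_0 (\eye \otimes \ket{x})$
has trace one. Write $\Delta_0$ for the value of \eqref{delta} at $\rho_0$, and put
\begin{equation}
\cK \equiv \Big\{ \eye \otimes T + \sum_x \omega_x \otimes T_x \;:\; T, T_x \geqslant 0 \Big\}.
\end{equation}
We call $(\tau,\rho_0)$ an obstruction for $(\alpha,C)$ if $H_\alpha(\rho_0\|\zeta) > C\Delta_0$ for every
$\zeta \in \cK$.
\end{definition}

\begin{proof}[Proof of Theorem \ref{lower}]
Take an obstruction from Lemma~\ref{ex-renyi} if $\alpha < 1$ and from Lemma~\ref{ex-one} if $\alpha = 1$.
The cone $\cK$ is closed, since the trace of an element bounds the traces of $T$ and the $T_x$. By (H1) and
(H2), $H_\alpha(\rho_0\|\cdot)$ has compact sublevel sets and attains its infimum on $\cK$. Hence there is
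$g \in (0,1/2]$ for which the compact set
\begin{equation}
\cB \equiv \{ \xi \geqslant 0 : H_\alpha(\rho_0\|\xi) \leqslant C\Delta_0 + g \}
\end{equation}
is disjoint from $\cK$. Let $t \geqslant 1$ bound the trace on $\cB$, and choose $\gamma \in (0,1/2]$ so that
$11 t \gamma$ is smaller than the trace norm distance between $\cB$ and $\cK$. These choices depend only on
$\alpha$ and $C$.

Put $r = \lfloor (d'-1)/m \rfloor$ and $\ell = \lfloor \gamma r/m \rfloor$, and choose $b$ and $d_0 > b$ so that
$\ell \geqslant d/b$ for all $d \geqslant d_0$. The idle system contains a subspace $L = \bC^m \otimes \bC^r$
and a unit vector $\ket{v}$ orthogonal to it. Let $0 < \varepsilon \leqslant \varepsilon_0 \equiv g$ and
$p = \varepsilon/g$. For a unitary $U$ on $L$, define
\begin{equation}
\rho_U \equiv (1-p) \ketbra{v} \otimes \tau + p\, U \Big( \rho_0 \otimes \frac{\eye_r}{r} \Big) U^\dag,
\end{equation}
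where the second term is regarded as a matrix on $L \otimes \bC^D$. Then
$\Delta(\rho_U,\sigma,\cN) = p\Delta_0$ and
\begin{equation}
\cN(\rho_U) = \frac1D \sum_x \Big[ (1-p)\ketbra{v} + p\, U \Big( \omega_x \otimes \frac{\eye_r}{r} \Big) U^\dag \Big]
\otimes \ketbra{x}.
\end{equation}
Thus $\cN(\rho_U)^{\otimes k}$ is a mixture indexed by a random set $I \subseteq \{1,\dots,k\}$, which contains
each index independently with probability $p$, and by independent uniform labels
$\mathbf{x} = (x_1,\dots,x_k)$. Their distribution does not depend on $U$. Let
$\Omega_{I,\mathbf{x}} \equiv \bigotimes_{i \in I} (\omega_{x_i} \otimes \eye_r/r)$.

Suppose that $\cR$ satisfies \eqref{task}. Define a map $\Lambda_{I,\mathbf{x}}$ from matrices on
$L^{\otimes |I|}$ to matrices on $L \otimes \bC^D$ as follows. Apply a Haar random $U$ to every input factor and
place the factors in the idle systems numbered by $I$. Fill the other idle systems with $\ket{v}$ and the
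dephased systems with $\ket{\mathbf{x}}$. Apply $\cR$, compress the idle system of the output to $L$, apply
$U^\dag$, and average over $U$. This map is completely positive, trace nonincreasing, and covariant in the
sense of Lemma~\ref{mixing}. With $\tr_r$ the partial trace over $\bC^r$, put
\begin{equation}
\xi \equiv \frac1p \, \bE \tr_r \Lambda_{I,\mathbf{x}}(\Omega_{I,\mathbf{x}}).
\end{equation}
We have
\begin{equation}
p \, H_\alpha(\rho_0\|\xi)
\leqslant \int H_\alpha\big\{ \rho_U \,\big\|\, \cR[\cN(\rho_U)^{\otimes k}] \big\} \, dU
\leqslant Cp\Delta_0 + \varepsilon = p\,(C\Delta_0 + g).
\end{equation}
For the first inequality, we pinch both arguments with respect to $L$ and its complement, drop the nonnegative
term belonging to the complement, apply $U^\dag$ and $\tr_r$, and use convexity and homogeneity. The second
follows from (H3) and \eqref{task}. Hence $\xi \in \cB$.

We next show that $\xi$ is close to $\cK$ unless $k$ is large. Let $\Pi$ be the projector on $L^{\otimes|I|}$
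onto the Young diagrams that fit in an $\ell \times \ell$ square, and put
$\chi \equiv \bE \tr (\eye - \Pi)\Omega_{I,\mathbf{x}}$. The average of $\Omega_{I,\mathbf{x}}$ over
$\mathbf{x}$ is a tensor power of a density matrix with eigenvalues at most $1/r$. Lemma~\ref{tail} gives
\begin{equation}
\label{chi}
\chi \leqslant \frac{2^{\ell+1}}{\ell!} \, \bE \binom{|I|}{\ell}
= \frac{2^{\ell+1}}{\ell!} \binom{k}{\ell} p^\ell
\leqslant 2 \Big( \frac{2e^2 kp}{\ell^2} \Big)^{\ell}.
\end{equation}

Assume that $\chi \leqslant \gamma^2 p$, and define $\xi'$ like $\xi$ but with $\Pi\Omega_{I,\mathbf{x}}\Pi$ in
place of $\Omega_{I,\mathbf{x}}$. Apply a Stinespring contraction of $\Lambda_{I,\mathbf{x}}$ to a purification
of $\Omega_{I,\mathbf{x}}$, multiply by $[\Pr(I,\mathbf{x})/p]^{1/2}$, and take the direct sum over
$(I,\mathbf{x})$. This gives a purification $\psi$ of $\xi$. Inserting $\Pi$ before the contraction gives a
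purification $\psi'$ of $\xi'$. They satisfy $\|\psi\| \leqslant \sqrt t$ and
$\|\psi - \psi'\| \leqslant \sqrt{\chi/p} \leqslant \gamma$, so
\begin{equation}
\tr \xi' \leqslant 4t, \qquad
\|\xi - \xi'\|_1 \leqslant (\|\psi\| + \|\psi'\|)\,\|\psi - \psi'\| \leqslant 3t\gamma.
\end{equation}
Applying Lemma~\ref{mixing} to each $(I,\mathbf{x})$ and summing, we find $\zeta \in \cK$ with
$\|\xi' - \zeta\|_1 \leqslant \gamma \tr\zeta$. As $\gamma \leqslant 1/2$, this implies
$\tr\zeta \leqslant 2\tr\xi' \leqslant 8t$. Therefore $\|\xi - \zeta\|_1 \leqslant 11t\gamma$, contrary to the
choice of $\gamma$.

It follows that $\chi > \gamma^2 p$, and \eqref{chi} yields
\begin{equation}
k > \frac{\ell^2}{2e^2 p} \Big( \frac{\gamma^2 p}{2} \Big)^{1/\ell}
\geqslant \frac{\gamma^2 g}{4e^2} \, \ell^2 \, \varepsilon^{-1+1/\ell}
\geqslant \frac{\gamma^2 g}{4e^2b^2} \, d^2 \, \varepsilon^{-1+b/d}.
\end{equation}
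This is \eqref{lower-eq}. Since $d > b$, the right side diverges as $\varepsilon \downarrow 0$, so no finite $k$
works for $\varepsilon = 0$.
\end{proof}

\section{Discussion}

Let $k_{\alpha,C}(d,\varepsilon)$ be the supremum of $k_{\alpha,C}(\sigma,\cN,\varepsilon)$ over all $\sigma$
and all $\cN$ with output dimension at most $d$. If $\varepsilon \geqslant e^{-d}$, then
$\varepsilon^{b/d} \geqslant e^{-b}$. For $d \geqslant d_0$ and
$e^{-d} \leqslant \varepsilon \leqslant \varepsilon_0$, Ref.~\cite{junge} and our two theorems therefore give
\begin{equation}
k_{\alpha,1}(d,\varepsilon) =
\begin{cases}
1 & \text{if } 0 < \alpha \leqslant 1/2, \\
\Theta(d^2/\varepsilon) & \text{if } 1/2 < \alpha < 1,
\end{cases}
\end{equation}
and, for every fixed $C \geqslant 1$,
\begin{equation}
\Omega\Big( \frac{d^2}{\varepsilon} \Big) \leqslant k_{1,C}(d,\varepsilon)
\leqslant O\Big( \frac{d^2}{\varepsilon} \log\frac1\varepsilon \Big).
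\end{equation}
The constants depend on $\alpha$ and $C$. So $\alpha = 1/2$ is exactly the order up to which the non-linear map
in \eqref{family} can always be replaced by a cptp map. For $1/2 < \alpha < 1$ and in the above range, no
device does better in the worst case, up to a constant, than the one in Appendix~\ref{upper-proof}, which
estimates all of $\cN(\rho)$ and computes a non-linear reconstruction classically.

An arbitrary factor $C$ can be allowed in Theorem~\ref{lower} only for $\alpha = 1$. Indeed, let
$\alpha \in (1/2,1)$ and $q = (1-\alpha)/\alpha$. For a density matrix $\xi$, H\"older's inequality gives
$\|\rho^{1/2}\xi^{1/2}\|_1 \leqslant \|\rho^{1/2}\xi^{q/2}\|_{2\alpha}$, that is,
$qS_\alpha(\rho\|\xi) \leqslant S_{1/2}(\rho\|\xi)$. By Ref.~\cite{junge}, one copy then suffices with
$C = \alpha/(1-\alpha)$ and $\varepsilon = 0$.

The states $\rho_U$ are singular, but restricting the task to strictly positive inputs does not help. For
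strictly positive $\sigma$, the right side of \eqref{task} is continuous in $\rho$ and the left side is lower
semicontinuous. Hence a map $\cR$ that satisfies \eqref{task} for all strictly positive $\rho$ satisfies it for
all $\rho$.

\section{Conclusions and Acknowledgements}

For $1/2 < \alpha < 1$, large $d$, and $e^{-d} \leqslant \varepsilon \leqslant \varepsilon_0$, we have
determined up to a constant the worst-case number of copies needed to realize the bounds \eqref{family} by a
cptp map. We do not know whether the factor $\log(1/\varepsilon)$ is needed at $\alpha = 1$, or whether the
factor $\varepsilon^{b/d}$ in \eqref{lower-eq} can be removed for smaller $\varepsilon$.

The question comes from Sharma's remark in Ref.~\cite{sharma}. The spectrum in Lemma~\ref{gram} is known from
port-based teleportation \cite{pbt}, and the matrix of transpositions behind it appears in Biane's work
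\cite{biane}. Covariant, permutation invariant maps are classified in Ref.~\cite{mancinska}.
Lemma~\ref{tail} is the usual union bound for monotone subsequences. The upper bound uses the tomography scheme
of Ref.~\cite{pstw}, the non-linear maps of Refs.~\cite{datta-wilde,junge-laracuente}, and the interpolation
method of Refs.~\cite{wilde,junge}.

\appendix

\section{Lemmata}
\label{lemmata}

\begin{lemma}
\label{ex-renyi}
For every $\alpha \in (1/2,1)$, there is an obstruction for $(\alpha,1)$.
\end{lemma}
\begin{proof}
Let $q = (1-\alpha)/\alpha$, so that $q < 1$. Choose $\kappa \in (1,1/q)$, and then $\mu_0 \in (0,1/2)$ such that
$(1-\mu)^q - \mu^q \geqslant \kappa q$ for $0 \leqslant \mu \leqslant \mu_0$. Put $a = \kappa/(\kappa-1)$ and
$w = e^{a+2}/D$, where $D$ is so large that $w \leqslant \mu_0$ and $w^2/(1-w) \leqslant 1/D$. With
$\ket{+} = D^{-1/2}\sum_x \ket{x}$, let
\begin{equation}
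\tau = w \ketbra{+} + \frac{1-w}{D-1} \, (\eye - \ketbra{+}).
\end{equation}
This matrix has constant diagonal, and
\begin{equation}
\label{small}
S(\eye/D \,\|\, \tau) = -\frac{a+2}{D} + \Big(1 - \frac1D\Big) \log\frac{1-1/D}{1-w}
\leqslant -\frac{a+2}{D} + \frac{w}{1-w} \leqslant w - \frac{a+1}{D}.
\end{equation}

For nonnegative $T_0,\dots,T_{D-1}$, write $\bar T = D^{-1}\sum_x T_x$. We claim that
\begin{equation}
\label{large}
\frac1D \sum_x H_\alpha(\ketbra{x} \,\|\, T_x) \geqslant w - \frac aD \qquad \text{whenever } \bar T = \tau.
\end{equation}
Let $U_x$ be the cyclic shift by $x$, which fixes $\ket{+}$, and let $T = D^{-1}\sum_x U_x^\dag T_x U_x$. Then
$\tr T = 1$ and $\bra{+}T\ket{+} = w$. By (H1), the left side of \eqref{large} is at least
\begin{equation}
H_\alpha(\ketbra{0} \,\|\, T) = \frac{1 - \bra{0}T^q\ket{0}^\alpha}{1-\alpha}
\geqslant \frac{1 - \bra{0}T^q\ket{0}}{q} \equiv h,
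\end{equation}
where we used $z^\alpha \leqslant 1 + \alpha(z-1)$. Let $1-\mu$ be the largest eigenvalue of $T$, let $\ket{e}$
be a unit eigenvector for it, and put $y = (1 - |\braket{0|e}|^2)^{1/2}$. The other eigenvalues are at most
$\mu$. Since $(1-\mu)^q \leqslant 1 - q\mu$, we have $h \geqslant \mu$, which proves the claim if $\mu > \mu_0$.
Otherwise,
\begin{equation}
\bra{0}T^q\ket{0} \leqslant (1-\mu)^q(1-y^2) + \mu^q y^2 \leqslant 1 - q\mu - q\kappa y^2,
\end{equation}
so $h \geqslant \mu + \kappa y^2$. On the other hand, as $1/\kappa + 1/a = 1$,
\begin{equation}
w \leqslant \mu + |\braket{+|e}|^2 \leqslant \mu + (y + D^{-1/2})^2 \leqslant \mu + \kappa y^2 + a/D.
\end{equation}
This proves \eqref{large}.

For $m > D$, let $P = \eye_m - \sum_{x=0}^{D-1}\ketbra{x}$ and
\begin{equation}
\rho_0 = \frac1m \Big[ P \otimes \tau + \sum_{x=0}^{D-1} \ketbra{x} \otimes \ketbra{x} \Big].
\end{equation}
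By \eqref{delta}, $m\Delta_0 = D\,S(\eye/D\,\|\,\tau)$. The matrices $\omega_x = (P + D\ketbra{x})/m$ have trace
one and average to $\eye/m$. So every $\zeta \in \cK$ can be written as $D^{-1}\sum_x \omega_x \otimes T_x$ with
$T_x \geqslant 0$, and then
\begin{equation}
m H_\alpha(\rho_0\|\zeta) = (m-D)\,H_\alpha(\tau\|\bar T) + \sum_x H_\alpha(\ketbra{x} \,\|\, T_x).
\end{equation}
Suppose that for every $m$ some choice of the $T_x$ makes this at most $D\,S(\eye/D\,\|\,\tau)$. By (H2), these
choices are bounded. By lower semicontinuity, a limit point as $m \to \infty$ has $\bar T = \tau$ and
$D^{-1}\sum_x H_\alpha(\ketbra{x}\,\|\,T_x) \leqslant S(\eye/D\,\|\,\tau)$. This contradicts \eqref{small} and
\eqref{large}. Hence some $m$ gives an obstruction.
\end{proof}

\begin{lemma}
\label{ex-one}
For every $C \geqslant 1$, there is an obstruction for $(1,C)$ with $m = D = 2$.
\end{lemma}
\begin{proof}
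Let $Z = \text{diag}(1,-1)$ and, for $\theta > 0$,
\begin{equation}
\tau = \frac14 \begin{pmatrix} 2 & 1 \\ 1 & 2 \end{pmatrix}, \qquad
W = \cos\theta \ket{0} \otimes \eye + \sin\theta \ket{1} \otimes Z, \qquad \rho_0 = W\tau W^\dag.
\end{equation}
Here $W$ is an isometry, and $\omega_x$ is the projector on $\cos\theta\ket{0} + (-1)^x\sin\theta\ket{1}$.
From \eqref{delta},
\begin{equation}
\Delta_0 = \sin^2\theta \, \tr(\tau - Z\tau Z)\log\tau = \tfrac12 (\log 3) \sin^2\theta \leqslant \theta^2.
\end{equation}
Suppose that, along a sequence $\theta \to 0$, there are $\zeta \in \cK$ with
$H_1(\rho_0\|\zeta) \leqslant C\theta^2$. By (H1) and (H2), $\zeta \to \ketbra{0} \otimes \tau$. With the
spectral decompositions $\rho_0 = \sum_i p_i\ketbra{a_i}$ and $\zeta = \sum_j s_j\ketbra{b_j}$,
\begin{equation}
H_1(\rho_0\|\zeta) = \sum_{i,j} |\braket{a_i|b_j}|^2 \Big( p_i \log\frac{p_i}{s_j} - p_i + s_j \Big),
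\end{equation}
and all the terms are nonnegative. Let $P = WW^\dag$ and $P^\bot = \eye - P$. The terms with $p_i = 0$ give
$\tr P^\bot\zeta \leqslant C\theta^2$. As $P^\bot$ has rank two, the two smallest eigenvalues of $\zeta$ are at
most $C\theta^2$. Let $Q$ project on the two corresponding eigenvectors. For these $s_j$ and
$p_i \in \{1/4,3/4\}$, the factor in parentheses tends to infinity, so $\tr PQ = o(\theta^2)$. Since $P$ and $Q$
have rank two in dimension four, $\tr P^\bot Q^\bot = \tr PQ$. Consequently, in the operator norm,
\begin{equation}
\|P^\bot\zeta\| \leqslant \|P^\bot Q^\bot\|\,\|\zeta\| + \|Q\zeta\| = o(\theta).
\end{equation}
The isometry $W_\bot = -\sin\theta\ket{0}\otimes Z + \cos\theta\ket{1}\otimes\eye$ has the same range as
$P^\bot$. Writing $\zeta_{ij}$ for the blocks of $\zeta$ with respect to the first factor, we get
\begin{equation}
\cos\theta\,\zeta_{10} - \sin\theta\,Z\zeta_{00} = W_\bot^\dag \zeta (\ket{0}\otimes\eye) = o(\theta),
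\end{equation}
and so $\zeta_{10}/\theta \to Z\tau$. But $\zeta_{10} = \cos\theta\sin\theta\,(T_0 - T_1)$ is Hermitian and
$Z\tau$ is not. Hence every small enough $\theta$ gives an obstruction.
\end{proof}

For the next two lemmata, consider $n+1$ copies of $\bC^s$ numbered $0,1,\dots,n$, with $n \geqslant 1$. For
$1 \leqslant i \leqslant n$, let $V_i : (\bC^s)^{\otimes(n-1)} \to (\bC^s)^{\otimes(n+1)}$ be the isometry that
inserts $s^{-1/2}\sum_j \ket{j}\ket{j}$ at the positions $0$ and $i$. Let $V = [V_1 \cdots V_n]$, which acts on
a direct sum of $n$ spaces. Let $\Pi_h$ be the projector, on the positions $1,\dots,n$, onto the diagrams that
fit in an $h \times h$ square. Let $\Gamma_h$ be the analogous projector on $(\bC^s)^{\otimes(n-1)}$, acting on
each summand.

\begin{lemma}
\label{gram}
We have $V^\dag\Pi_h = \Gamma_h V^\dag\Pi_h$. Moreover, $V^\dag V$ commutes with $\Gamma_h$ and
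\begin{equation}
(1 - h/s)\,\Gamma_h \leqslant V^\dag V\,\Gamma_h \leqslant (1 + h/s)\,\Gamma_h.
\end{equation}
\end{lemma}
\begin{proof}
The first claim holds because $V_i^\dag$ intertwines the permutations of the positions other than $0$ and $i$,
and restriction only removes a box.

Identify the $i$th summand with the subspace of $(\bC^s \oplus \bC\ket{*})^{\otimes n}$ that has $\ket{*}$ at
position $i$ and $\bC^s$ elsewhere. The direct sum then carries the representation induced from
$(\bC^s)^{\otimes(n-1)}$. We have $V_i^\dag V_i = \eye$, and for $j \neq i$, $sV_j^\dag V_i$ is the
transposition $(i\,j)$. So on the $i$th summand, $s(V^\dag V - \eye)$ is the sum of all transpositions minus the
sum of those that fix $i$. The part induced from a diagram $\mu$ splits into isotypic components whose diagrams
are obtained by adding one box to $\mu$, and on each of them this difference is the content of the added box.
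If $\mu$ fits in an $h \times h$ square, that content lies in $[-h,h]$.
\end{proof}

\begin{lemma}
\label{mixing}
Let $L = \bC^m \otimes \bC^r$, $n \geqslant 0$, and $m\ell/r \leqslant \gamma \leqslant 1/2$. Let $\Pi$ be the
projector on $L^{\otimes n}$ onto the diagrams that fit in an $\ell \times \ell$ square. Let $\Lambda$ be a
completely positive map from matrices on $L^{\otimes n}$ to matrices on $L \otimes \bC^D$ that is covariant:
\begin{equation}
\Lambda\big( U^{\otimes n} Y U^{\dag\otimes n} \big) = (U \otimes \eye)\,\Lambda(Y)\,(U^\dag \otimes \eye)
\quad \text{for all $Y$ and all unitaries $U$ on $L$.}
\end{equation}
Let $\omega_1,\dots,\omega_n$ be density matrices on $\bC^m$ and $\Omega = \bigotimes_i (\omega_i \otimes \eye_r/r)$.
Then there is $\zeta = \eye \otimes T + \sum_i \omega_i \otimes T_i$, with $T,T_i \geqslant 0$, such that
\begin{equation}
\| \tr_r \Lambda(\Pi\Omega\Pi) - \zeta \|_1 \leqslant \gamma \tr\zeta.
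\end{equation}
\end{lemma}
\begin{proof}
If $n = 0$, covariance makes the output of the form $\eye \otimes T$. If $n > \ell^2$, then $\Pi = 0$. So let
$1 \leqslant n \leqslant \ell^2$, and give the output copy of $L$ the number $0$. Let $J \geqslant 0$ be the
Choi matrix defined by $\Lambda(\Pi Y\Pi) = \tr_{1\cdots n} J(Y^{\mathsf T} \otimes \eye)$, in a product basis
of $L$. Since $\Pi^{\mathsf T} = \Pi$, we have $J = \Pi J\Pi$.

Use the notation of Lemma~\ref{gram} with $\bC^s = L$ and $s = mr$. Let $P$ be the projector on the support of
$\Sigma \equiv VV^\dag = \sum_i V_iV_i^\dag$. Both $\Sigma$ and $P$ commute with the permutations of
$1,\dots,n$, and hence with $\Pi$. By covariance and Schur--Weyl duality, the partial transpose of $J$ at
position $0$ is a combination of permutations of $0,\dots,n$ whose coefficients are matrices on $\bC^D$. The
partial transpose of $(0\,i)$ is $sV_iV_i^\dag$. Therefore
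\begin{equation}
J = M + \sum_i V_iV_i^\dag M_i,
\end{equation}
where $M$ and the $M_i$ are such combinations of permutations of $1,\dots,n$ only. It follows that
\begin{equation}
\label{split}
J = PJP + (\eye - P)M,
\end{equation}
where both terms are nonnegative, and we may assume that $M = \Pi M$. Let $\xi_1$ and $\xi_2$ be the
contributions of the two terms to $\tr_r\Lambda(\Pi\Omega\Pi)$.

Consider the first term in \eqref{split}. We use the superscripts $(m)$ and $(r)$ for the objects of
Lemma~\ref{gram} on the factors $\bC^m$ and $\bC^r$, so that $V_i = V_i^{(m)} \otimes V_i^{(r)}$. We first note
that
\begin{equation}
\label{kron}
\Pi \leqslant \eye \otimes \Pi^{(r)}_{m\ell}.
\end{equation}
Indeed, if $[\lambda]$ occurs in $(\bC^m)^{\otimes n} \otimes [\nu]$, then by self-duality $[\nu]$ occurs in
$(\bC^m)^{\otimes n} \otimes [\lambda]$. If $\lambda$ has at most $\ell$ rows, the latter embeds in
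$(\bC^{m\ell})^{\otimes n}$, so $\nu$ has at most $m\ell$ rows. Tensoring with the sign representation gives the
same for columns.

With $\Sigma^{-1}$ the pseudo-inverse, we have $PJP = VBV^\dag$, where
$B = V^\dag\Sigma^{-1}J\Sigma^{-1}V \geqslant 0$. Since $\Sigma^{-1}J = \Pi\Sigma^{-1}J$, \eqref{kron} and the
first claim of Lemma~\ref{gram} show that $B$ is supported in the range of $\eye \otimes \Gamma^{(r)}_{m\ell}$.
For a nonnegative $O$ on the output system $\bC^m \otimes \bC^D$,
\begin{equation}
\label{blocks}
\tr O\xi_1 = \sum_{i,j} \tr B_{ji}\,(F_{ij} \otimes G_{ij}),
\end{equation}
where
\begin{equation}
F_{ij} = r^{-n}\, V_i^{(m)\dag} (\omega_1^{\mathsf T} \otimes \cdots \otimes \omega_n^{\mathsf T} \otimes O) V_j^{(m)},
\qquad G_{ij} = V_i^{(r)\dag}V_j^{(r)}.
\end{equation}
The block matrix $F$ is nonnegative. Hence the map $X \mapsto [F_{ij} \otimes X_{ij}]$ preserves order, because
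its value is a compression of $F \otimes X$. In \eqref{blocks}, we may replace $G$ by $G\,\Gamma^{(r)}_{m\ell}$,
which by Lemma~\ref{gram} lies between $(1-\gamma)\Gamma^{(r)}_{m\ell}$ and $(1+\gamma)\Gamma^{(r)}_{m\ell}$.
So $\tr O\xi_1$ lies between $1-\gamma$ and $1+\gamma$ times $\sum_i \tr B_{ii}(F_{ii} \otimes \eye)$. Now
\begin{equation}
F_{ii} = \frac{1}{mr^n} \Big( \bigotimes_{j \neq i} \omega_j^{\mathsf T} \Big) \otimes
\tr_{\bC^m}[(\omega_i \otimes \eye)O].
\end{equation}
Thus that sum equals $\tr O\zeta_1$, with $\zeta_1 = \sum_i \omega_i \otimes T_i$ and nonnegative $T_i$ that do
not depend on $O$. We conclude that $-\gamma\zeta_1 \leqslant \xi_1 - \zeta_1 \leqslant \gamma\zeta_1$, which
implies $\|\xi_1 - \zeta_1\|_1 \leqslant \gamma\tr\zeta_1$.

Consider now the second term in \eqref{split}. If $\psi$ is an eigenvector of $\Sigma$ in the range of $\Pi$
with a nonzero eigenvalue, then $V^\dag\psi$ is an eigenvector of $V^\dag V$ in the range of $\Gamma_\ell$ with
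the same eigenvalue. By Lemma~\ref{gram}, this eigenvalue is at least $1 - \ell/s \geqslant 1/2$. So
$P\Pi \leqslant 2\Sigma\Pi$, and
\begin{equation}
0 \leqslant K \equiv \tr_0 P\Pi \leqslant \frac{2n}{s}\,\Pi \leqslant \gamma s\,\Pi,
\end{equation}
where we used $2n/s^2 \leqslant 2\ell^2/s^2 \leqslant 2\gamma^2 \leqslant \gamma$. Regard $M$ as a matrix on
$L^{\otimes n} \otimes \bC^D$. It commutes with $K$, and $(s\eye - K)M = \tr_0(\eye - P)M \geqslant 0$. Hence
$M \geqslant 0$. The contribution of $M$ to the output is therefore $\zeta_2 = \eye \otimes T$ with
$T \geqslant 0$, and $\tr\zeta_2 = s\tr M\Omega^{\mathsf T}$. The contribution of $PM$ is nonnegative and has
trace $\tr KM\Omega^{\mathsf T} \leqslant \gamma\tr\zeta_2$. So
$\|\xi_2 - \zeta_2\|_1 \leqslant \gamma\tr\zeta_2$, and $\zeta = \zeta_1 + \zeta_2$ has the required property.
\end{proof}

\begin{lemma}
\label{tail}
Let $\varrho$ be a density matrix with eigenvalues at most $1/r$, let $1 \leqslant \ell \leqslant r$, and let
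$\Pi$ project onto the diagrams that fit in an $\ell \times \ell$ square. Then
$\tr(\eye - \Pi)\varrho^{\otimes n} \leqslant \binom{n}{\ell}\,2^{\ell+1}/\ell!$.
\end{lemma}
\begin{proof}
The diagram measured on $\varrho^{\otimes n}$ is distributed as the Robinson--Schensted--Knuth shape of a word
of $n$ independent letters drawn from the spectrum of $\varrho$. The lengths of its first row and first column
are those of the longest weakly increasing and the longest strictly decreasing subsequences (see
Ref.~\cite{odonnell-wright}). The probability that $\ell$ given letters are weakly increasing is the complete
homogeneous symmetric polynomial of degree $\ell$ in the eigenvalues, which equals
\begin{equation}
\frac{1}{\ell!} \sum_{\pi} \prod_{\text{cycles } z \text{ of } \pi} \tr\varrho^{|z|}
\leqslant \frac{1}{\ell!} \sum_\pi r^{\#\text{cycles}(\pi) - \ell}
= \frac{1}{\ell!} \prod_{j=0}^{\ell-1} \Big( 1 + \frac jr \Big) \leqslant \frac{2^\ell}{\ell!},
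\end{equation}
where $\pi$ runs over the permutations of $\ell$ objects. The probability that they are strictly decreasing is
no larger. A union bound completes the proof.
\end{proof}

\section{Proof of the upper bound}
\label{upper-proof}

In this appendix, a scalar added to a matrix stands for that multiple of $\eye$.

\begin{lemma}
\label{estimate}
Let $d \geqslant 2$, $k \geqslant 1$, $\eta = d/k$, and $\delta = d^2/k$. There is a measurement on $k$ copies of
a density matrix $\omega$ on $\bC^d$, whose outcome is a density matrix $\hat\omega$, such that for all $\omega$
and all $q \in (0,1)$,
\begin{align}
\label{est-q}
\bE\,(\hat\omega + 2\eta/q)^q & \geqslant \omega^q/(1+\delta), \\
\label{est-log}
\bE \tr\omega[\log\omega - \log(\hat\omega + \eta)] & \leqslant \delta + \delta\log(1 + 1/\delta).
\end{align}
\end{lemma}
\begin{proof}
There is a cptp map that turns $\omega^{\otimes k}$, for every $\omega$, into $k$ copies of a uniformly random
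purification in $\bC^d \otimes \bC^d$ \cite{twz} (see Theorem 1.1 of Ref.~\cite{pstw}). Apply it, and condition
on the purification, written as a $d \times d$ matrix $G$ with $GG^\dag = \omega$. Then perform the covariant
measurement on the symmetric subspace \cite{hayashi}. Its outcome $\hat G$ has density proportional to
$|\tr\hat G^\dag G|^{2k}$ on the Hilbert--Schmidt unit sphere. Put $\hat\omega = \hat G\hat G^\dag$.

Up to a phase, $\hat G = \sqrt{1-y}\,G + \sqrt y\,K$. Here $K$ is uniform on the unit sphere orthogonal to $G$,
and $y$ is independent of $K$ with density proportional to $y^{d^2-2}(1-y)^k$. Thus
\begin{equation}
\bE K = 0, \quad \bE K^\dag K = \frac{d - G^\dag G}{d^2-1}, \quad
\bE\frac{y}{1-y} = \frac{d^2-1}{k}, \quad \bE(1-y) = \frac{k+1}{k+d^2} \geqslant \frac{1}{1+\delta}.
\end{equation}
So $A \equiv G + \sqrt{y/(1-y)}\,K$ satisfies $\hat\omega = (1-y)AA^\dag$, $\bE A = G$, and
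$\bE A^\dag A \leqslant G^\dag G + \eta$. The same holds for the expectation $\bE'$ obtained by reweighting the
distribution by $1-y$, since this only replaces $k$ by $k+1$. The joint operator convexity of
$(A,X) \mapsto AX^{-1}A^\dag$ \cite{lieb-ruskai} gives, for $u > 0$,
\begin{equation}
\bE\frac{AA^\dag}{AA^\dag + u} = \bE\,A(A^\dag A + u)^{-1}A^\dag
\geqslant G(G^\dag G + \eta + u)^{-1}G^\dag = \frac{\omega}{\omega + \eta + u}.
\end{equation}
Hence, if $f(z) = \int z(z+u)^{-1}d\mu(u)$ for a positive measure $\mu$ on $(0,\infty)$, then
\begin{equation}
\label{f}
\bE f(AA^\dag) \geqslant \frac{\omega}{\omega + \eta}\,f(\omega + \eta),
\end{equation}
and likewise for $\bE'$. Both $(z+s)^q - s^q$, for $s > 0$, and $\log(1 + z/\eta)$ have this form.

With the first function and $s = 2\eta/q$, \eqref{f} gives
\begin{equation}
\bE'(AA^\dag + s)^q \geqslant \frac{\eta s^q + \omega(\omega + \eta + s)^q}{\omega + \eta} \geqslant \omega^q.
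\end{equation}
The last step is clear on an eigenvalue $\lambda \leqslant s$ of $\omega$. For $\lambda > s$, it follows from
$(1 + s/\lambda)^q \geqslant 1 + q\log(1 + s/\lambda) \geqslant 1 + \eta/\lambda$. Since
$(\hat\omega + s)^q \geqslant (1-y)(AA^\dag + s)^q$, we obtain \eqref{est-q}.

With $f(z) = \log(1 + z/\eta)$ and $\lambda_i$ the eigenvalues of $\omega$, \eqref{f} and concavity give
\begin{align}
\bE\tr\omega[\log\omega - \log(AA^\dag + \eta)]
& \leqslant \sum_i \lambda_i f(\lambda_i) \Big( 1 - \frac{\lambda_i}{\lambda_i + \eta} \Big) \\
& \leqslant \eta\sum_i f(\lambda_i) \leqslant \delta\log(1 + 1/\delta).
\end{align}
Since $\log(\hat\omega + \eta) \geqslant \log(AA^\dag + \eta) - y/(1-y)$, we obtain \eqref{est-log}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Restrict the input to $\text{supp}(\sigma)$ and the output to $\text{supp}[\cN(\sigma)]$. A map $\cR$ for the
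restricted problem extends to a cptp map on the whole space, and the claimed errors increase with $d$. So we
may assume that $\sigma$ and $\cN(\sigma)$ are strictly positive and that the output dimension is $d$. If
$d = 1$, preparing $\sigma/\tr\sigma$ gives $\varepsilon = 0$, so let $d \geqslant 2$. By lower semicontinuity,
it suffices to treat strictly positive $\rho$. Write $\omega = \cN(\rho)$ and $\Delta = \Delta(\rho,\sigma,\cN)$.

The map $\cR$ will perform the measurement of Lemma~\ref{estimate}, compute from the outcome a nonnegative
matrix of trace at most one, and prepare that matrix after adding a multiple of $\sigma$ to bring its trace to
one. As $S_\alpha$ is nonincreasing in its second argument, the added term can be ignored.

Let $\alpha = 1$. For a strictly positive density matrix $\nu$ and any density matrix $\rho'$, \eqref{ruskai}
gives
\begin{equation}
\label{identity}
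S[\rho'\|\widetilde{\cR}(\nu)] = \Delta(\rho',\sigma,\cN) + S[\cN(\rho')\|\nu].
\end{equation}
Taking $\rho'$ proportional to $\widetilde{\cR}(\nu)$ shows that $\tr\widetilde{\cR}(\nu) \leqslant 1$, even
when $\nu$ is not an output of $\cN$. We prepare $\widetilde{\cR}(\nu)$ with
$\nu = (\hat\omega + \eta)/(1+\delta)$. By convexity, \eqref{identity}, and \eqref{est-log},
\begin{equation}
S[\rho\,\|\,\bE\widetilde{\cR}(\nu)] \leqslant \Delta + \bE S(\omega\|\nu)
\leqslant \Delta + 2\delta + \delta\log(1 + 1/\delta).
\end{equation}

Now let $\alpha < 1$ and $q = (1-\alpha)/\alpha$. For real $t$ and $w = q(1+it)/2$, define
\begin{equation}
\cL_t(Y) \equiv \sigma^{\bar w}\,\cN^\dag\big[ \cN(\sigma)^{-\bar w}\,Y\,\cN(\sigma)^{-w} \big]\,\sigma^{w},
\qquad \widetilde{\cR}_t(\nu) \equiv [\cL_t(\nu^q)]^{1/q}.
\end{equation}
The monotonicity of $S_{1/(1-q)}$ under $\cN$ \cite{frank-lieb} says that
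$\|\cL_0^\dag(X)\|_{1/(1-q)} \leqslant \|X\|_{1/(1-q)}$ for $X \geqslant 0$. By duality,
$\|\cL_0(Y)\|_{1/q} \leqslant \|Y\|_{1/q}$ for $Y \geqslant 0$. The map $\cL_t$ differs from $\cL_0$ only by
unitary conjugations of its input and output. Hence $\tr\widetilde{\cR}_t(\nu) \leqslant \tr\nu$.

We need the bound
\begin{equation}
\label{interp}
\int \beta_0(t)\,S_\alpha[\rho\|\widetilde{\cR}_t(\omega)]\,dt \leqslant \Delta,
\end{equation}
where $\beta_\vartheta(t) \equiv \sin(\pi\vartheta)/\{2\vartheta[\cosh(\pi t) + \cos(\pi\vartheta)]\}$ is a
probability density for $\vartheta \in (0,1)$, as is its limit $\beta_0$. Let $W$ be an isometric extension of
$\cN$ and
\begin{equation}
X(z) \equiv \big[ \omega^{qz/2}\cN(\sigma)^{-qz/2} \otimes \eye \big]\,W\,\sigma^{qz/2}\rho^{1/2}.
\end{equation}
This function is holomorphic and bounded on the strip $0 \leqslant \text{Re}\,z \leqslant 1$, and
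$\|X(it)\|_2 = 1$. For such a function, the Stein--Hirschman theorem for Schatten norms (Theorem 3.1 of
Ref.~\cite{sbt}, with the exponents $2$ and $2\alpha$) states that
\begin{equation}
\label{hirschman}
\log\|X(\vartheta)\|_{2/(1+q\vartheta)} \leqslant \vartheta\int\beta_\vartheta(t)\log\|X(1+it)\|_{2\alpha}\,dt.
\end{equation}
On the right, $\log\|X(1+it)\|_{2\alpha} = -(q/2)\,S_\alpha[\rho\|\widetilde{\cR}_t(\omega)]$, which is bounded
in $t$. On the left,
\begin{equation}
X(\vartheta)^\dag X(\vartheta) = \rho + q\vartheta\,\rho^{1/2}[\log\widetilde{\cR}(\omega)]\rho^{1/2} + O(\vartheta^2),
\end{equation}
so $\tr[X(\vartheta)^\dag X(\vartheta)]^{1/(1+q\vartheta)} = 1 - q\vartheta\Delta + O(\vartheta^2)$, and the left
side of \eqref{hirschman} is $-q\vartheta\Delta/2 + O(\vartheta^2)$. Dividing by $\vartheta$ and letting
$\vartheta \downarrow 0$ proves \eqref{interp}.

We draw $t$ from $\beta_0$ and prepare $\widetilde{\cR}_t(\nu)$ with
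$\nu = (\hat\omega + 2\eta/q)/(1 + 2\delta/q)$. By \eqref{est-q}, $\bE\nu^q \geqslant e^{-3\delta}\omega^q$. For
fixed $t$, let $\xi_t = \bE\widetilde{\cR}_t(\nu)$. Since $z \mapsto z^q$ is operator concave and $\cL_t$ is
linear and positive,
\begin{equation}
\xi_t^q \geqslant \cL_t(\bE\nu^q) \geqslant e^{-3\delta}\,[\widetilde{\cR}_t(\omega)]^q.
\end{equation}
By the definition of $Q_\alpha$, this gives
$S_\alpha(\rho\|\xi_t) \leqslant S_\alpha[\rho\|\widetilde{\cR}_t(\omega)] + 3\delta/q$. Convexity of
$S_\alpha$ in its second argument and \eqref{interp} now yield
\begin{equation}
S_\alpha\Big[ \rho \,\Big\|\, \int\beta_0(t)\,\xi_t\,dt \Big] \leqslant \Delta + \frac{3\alpha\delta}{1-\alpha},
\end{equation}
as required.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{lennert} M. M\"uller-Lennert, F. Dupuis, O. Szehr, S. Fehr, and M. Tomamichel, ``On quantum R\'enyi
entropies: a new generalization and some properties,'' J. Math. Phys. 54, 122203 (2013).

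\bibitem{wwy} M. M. Wilde, A. Winter, and D. Yang, ``Strong converse for the classical capacity of
entanglement-breaking and Hadamard channels via a sandwiched R\'enyi relative entropy,'' Commun. Math. Phys.
331, 593 (2014).

\bibitem{ruskai} M. B. Ruskai, ``Inequalities for quantum entropy: a review with conditions for equality,''
J. Math. Phys. 43, 4358 (2002).

\bibitem{datta-wilde} N. Datta and M. M. Wilde, ``Quantum Markov chains, sufficiency of quantum channels, and
R\'enyi information measures,'' J. Phys. A 48, 505301 (2015).

\bibitem{sharma} N. Sharma, ``More on a trace inequality in quantum information theory,'' arXiv:1512.00226.

\bibitem{carlen-lieb} E. A. Carlen and E. H. Lieb, ``Remainder terms for some quantum entropy inequalities,''
J. Math. Phys. 55, 042201 (2014).

\bibitem{li-winter} K. Li and A. Winter, ``Squashed entanglement, $k$-extendibility, quantum Markov chains, and
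recovery maps,'' Found. Phys. 48, 910 (2018).

\bibitem{fawzi-renner} O. Fawzi and R. Renner, ``Quantum conditional mutual information and approximate Markov
chains,'' Commun. Math. Phys. 340, 575 (2015).

\bibitem{wilde} M. M. Wilde, ``Recoverability in quantum information theory,'' Proc. R. Soc. A 471, 20150338
(2015).

\bibitem{junge} M. Junge, R. Renner, D. Sutter, M. M. Wilde, and A. Winter, ``Universal recovery maps and
approximate sufficiency of quantum relative entropy,'' Ann. Henri Poincar\'e 19, 2955 (2018).

\bibitem{sth} D. Sutter, M. Tomamichel, and A. W. Harrow, ``Strengthened monotonicity of relative entropy via
pinched Petz recovery map,'' IEEE Trans. Inf. Theory 62, 2907 (2016).

\bibitem{sbt} D. Sutter, M. Berta, and M. Tomamichel, ``Multivariate trace inequalities,'' Commun. Math. Phys.
352, 37 (2017).

\bibitem{rubboli} R. Rubboli, A. Arqand, and M. M. Wilde, ``Log-Euclidean R\'enyi conditional mutual
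information,'' arXiv:2609.34699.

\bibitem{fawzi-fawzi} H. Fawzi and O. Fawzi, ``Efficient optimization of the quantum relative entropy,''
J. Phys. A 51, 154003 (2018).

\bibitem{junge-laracuente} M. Junge and N. LaRacuente, ``Multivariate trace inequalities, $p$-fidelity, and
universal recovery beyond tracial settings,'' arXiv:2009.11866.

\bibitem{lautenbacher} L. Lautenbacher, F. Ahnefeld, S. F. Huelga, and M. B. Plenio, ``Iterative Petz protocols
for quantum state recovery,'' arXiv:2611.32995.

\bibitem{pstw} A. Pelecanos, J. Spilecki, E. Tang, and J. Wright, ``Mixed state tomography reduces to pure state
tomography,'' arXiv:2511.15806.

\bibitem{fanizza} M. Fanizza, D. Grinko, T. Scharnhorst, and J. Spilecki, ``Optimal cloning of mixed states,''
arXiv:2608.27298.

\bibitem{frank-lieb} R. L. Frank and E. H. Lieb, ``Monotonicity of a relative R\'enyi entropy,'' J. Math. Phys.
54, 122201 (2013).

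\bibitem{pbt} M. Studzi\'nski, S. Strelchuk, M. Mozrzymas, and M. Horodecki, ``Port-based teleportation in
arbitrary dimension,'' Sci. Rep. 7, 10871 (2017).

\bibitem{biane} P. Biane, ``Representations of symmetric groups and free probability,'' Adv. Math. 138, 126
(1998).

\bibitem{mancinska} L. Man\v{c}inska and E. Theil, ``Classification and implementation of unitary-equivariant
and permutation-invariant quantum channels,'' arXiv:2510.08154.

\bibitem{odonnell-wright} R. O'Donnell and J. Wright, ``Efficient quantum tomography,'' in Proc. 48th ACM
Symposium on Theory of Computing (2016).

\bibitem{twz} E. Tang, J. Wright, and M. Zhandry, ``Conjugate queries can help,'' preprint (2025).

\bibitem{hayashi} M. Hayashi, ``Asymptotic estimation theory for a finite-dimensional pure state model,''
J. Phys. A 31, 4633 (1998).

\bibitem{lieb-ruskai} E. H. Lieb and M. B. Ruskai, ``Some operator inequalities of the Schwarz type,''
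Adv. Math. 12, 269 (1974).

\end{thebibliography}

\end{document}
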